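# Minimax Rates for Non-Stationary Online Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of online structured prediction when the law of the labels drifts in a reproducing kernel Hilbert space. The upper and lower bounds match up to a universal constant, for every bounded kernel, horizon $T$, norm bound and variation budget $V$. The rate is governed by a spectral quantity that differs from the effective dimension. Under the capacity condition with exponent $\beta$, it is $T^{2/3}V^{1/3}$ for $\beta<1/2$ and $T(V/T)^{1/(2+2\beta)}$ for $\beta>1/2$, with an extra factor $\log^{1/3}(eT/V)$ at $\beta=1/2$. Boudart, Rudi and Gaillard obtained $\tilde O(T(V/T)^{1/(4+2\beta)})$. Our algorithm is deterministic and needs neither the norm nor the variation of the target. It also attains the optimal dynamic regret for kernel regression on arbitrary sequences.

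## 1 Introduction

In online learning, the data arrive one at a time and their distribution may change. At round $t$, a learner sees a context $x_t\in\mathcal X$, outputs $\hat z_t\in\mathcal Z$, and pays $\Delta(\hat z_t,y_t)$ once the label $y_t\in\mathcal Y$ is known. In structured prediction, the outputs are objects such as rankings, sequences or graphs, which cannot be averaged.

Ciliberto et al. (2020) deal with this by writing the loss as an inner product $\langle\psi(z),\varphi(y)\rangle$. The task then reduces to a kernel regression of $\varphi(y)$ on $x$. Boudart, Rudi and Gaillard (2024) brought this reduction to the online setting. Their algorithm *SALAMI* has expected regret $\tilde O(T^{5/6}V^{1/6})$ when the regression function follows a path of length $V$ in the kernel space. Their exponent of $T$ improves for smooth kernels but never falls below $3/4$.

The closest other results concern dynamic regret for the square loss, where a bound $S$ translates into a structured regret of order $\sqrt{TS}$.

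- Online gradient descent gives $S=O(\sqrt{TV})$ in any Hilbert space (Zinkevich, 2003; Zhang et al., 2018). The worst-case rate $T^{3/4}V^{1/4}$ therefore follows from known results.
- Rokhlin and Karapetyants (2026) prove kernel-dependent bounds. They are $\tilde O(\sqrt{TV})$ for the Gaussian kernel and larger for Matérn kernels.
- In dimension $d$, Baby and Wang (2021) obtained $\tilde O(\mathrm{poly}(d)\,T^{1/3}V^{2/3})$ for exp-concave losses. Li et al. (2026) reduced the dimension factor to $d^{1/3}$ and proved it optimal up to logarithms. By truncation, this covers the Gaussian kernel up to logarithms. For kernels of finite smoothness, truncation requires $d$ to be a power of $T$.

Sakaue et al. (2025) study non-stationary structured prediction against a surrogate benchmark, which is a different criterion. Cai and Scarlett (2024) give lower bounds under the same kind of variation budget, but with bandit feedback. Their construction also has two smoothness regimes.

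**Contributions.** Let $\sigma_j(\nu)$ be the eigenvalues of the kernel covariance operator under a distribution $\nu$ of contexts. We introduce the *tracking dimension*
$$d_{\rm tr}(\eta)=\sup_\nu\sum_j\min\Big\{\frac{\sigma_j(\nu)}{\eta^2},\frac{\sqrt{\sigma_j(\nu)}}{\eta}\Big\}.$$
For targets of norm at most $B$ and variation at most $V$, set
$$\mathcal S_T(B,V)=\inf_{0<\eta\le1}\Big\{TB^2\eta^2+\frac VB\,d_{\rm tr}(\eta)\Big\}.\tag{1}$$

Our first result is an algorithm, *DORADO*, whose square-loss dynamic regret is $O(\mathcal S_T(B,V))$ on every data sequence, for all $B$ and $V$ at once (Theorem 1). It follows that its expected structured regret is at most of order
$$\min\Big\{T,\;BT,\;\sqrt{T\,\mathcal S_T(B,V)}\Big\}$$
(Theorem 2). We then prove a matching lower bound for each kernel, which already holds for binary classification (Theorem 3).

For $B=1\le V\le T$, the rates are as follows.

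| Kernel | Boudart et al., up to logarithms | Minimax rate, up to constants |
|---|---|---|
| Worst case | $T^{5/6}V^{1/6}$ | $T^{3/4}V^{1/4}$ |
| Capacity $\frac12<\beta<1$ | $T(V/T)^{1/(4+2\beta)}$ | $T(V/T)^{1/(2+2\beta)}$ |
| Capacity $\beta=\frac12$ | $T^{4/5}V^{1/5}$ | $T^{2/3}V^{1/3}\log^{1/3}(eT/V)$ |
| Capacity $\beta<\frac12$ | $T(V/T)^{1/(4+2\beta)}$ | $T^{2/3}V^{1/3}$ |
| Gaussian | $T^{3/4}V^{1/4}$ | $T^{2/3}V^{1/3}$ |

To our knowledge, the characterisation (1), the three middle rows, and the absence of logarithms in the last row are new, even for scalar regression.

**Paper outline.** Section 2 fixes the setting. Section 3 describes *DORADO* and its guarantee on arbitrary sequences. Section 4 gives the stochastic bounds and Section 5 the lower bound. The proofs of the theorems are in the appendix.

## 2 Problem Setting and Background

Throughout, $C$ is a universal constant whose value may change from line to line.

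**Online Learning Framework.** The horizon $T$ is known. At each round, the environment uses the past to choose a context $x_t$ and a law for $y_t$, which may be a Dirac mass. The learner sees $x_t$, predicts $\hat z_t$, and then sees $y_t$. We write $\mathbb E_t$ for the expectation under the law chosen at round $t$.

**Definition 1** (Implicit Loss Embedding; Ciliberto et al., 2020). *The loss has an implicit embedding if $\Delta(z,y)=\langle\psi(z),\varphi(y)\rangle_{\mathcal H}$ for a separable Hilbert space $\mathcal H$ and measurable maps with $\|\varphi(y)\|\le1$ and $c_\Delta:=\sup_z\|\psi(z)\|<\infty$.*

We assume such an embedding and, as in earlier work, that minima over $\mathcal Z$ are attained. We put $\varphi_t=\varphi(y_t)$ and $\bar\varphi_t=\mathbb E_t\varphi_t$.

**Kernels and Variation.** Let $k$ be a bounded kernel on $\mathcal X$, scaled so that $\sup_xk(x,x)=1$. Its RKHS is $\mathcal F$ and its feature map is $\phi$. Elements of $\mathcal G=\mathcal H\otimes\mathcal F$ are Hilbert–Schmidt operators from $\mathcal F$ to $\mathcal H$, and $g(x)=g\phi(x)$. For a finite sequence in a Hilbert space, let
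$$\operatorname{len}(g)=\|g_1\|+\sum_{t\ge2}\|g_t-g_{t-1}\|.$$
This is the variation $V_{\mathcal G}$ of Boudart et al. We denote by $\mathcal G_T(B,V)$ the set of $g\in\mathcal G^T$ with $\max_t\|g_t\|\le B$ and $\operatorname{len}(g)\le V$. Since $\|g_t\|\le\operatorname{len}(g)$, we always take $0<B\le V$.

A *$(B,V)$-environment* is one for which, almost surely, some $g\in\mathcal G_T(B,V)$ satisfies $g_t(x_t)=\bar\varphi_t$ for all $t$.

For a finitely supported probability $\nu$ on $\mathcal X$, let $\Sigma_\nu=\int\phi(x)\otimes\phi(x)\,d\nu(x)$. With $f(a)=\min\{a,\sqrt a\}$, the tracking dimension is
$$d_{\rm tr}(\eta)=\sup_\nu\operatorname{Tr}f(\Sigma_\nu/\eta^2).$$
It is non-increasing in $\eta$. Dirac masses and the bound $\operatorname{Tr}\Sigma_\nu\le1$ give
$$1/\eta\le d_{\rm tr}(\eta)\le1/\eta^2\qquad(0<\eta\le1).\tag{2}$$

The effective dimension corresponds, within a factor 2, to $\min\{a,1\}$ in place of $f(a)$. The difference has a simple reading. A fixed target is learned once in each strong direction. A moving target can force the learner to relearn a direction of strength $a$ about $\sqrt a$ times.

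**Regret.** We compare the learner with the best output for the current law of the label:
$$\bar R_T=\sum_{t=1}^T\Big(\mathbb E_t\Delta(\hat z_t,y_t)-\min_{z}\mathbb E_t\Delta(z,y_t)\Big).$$

Boudart et al. write their baseline as $\min_z\Delta(z,y_t)$. The two definitions agree for Dirac laws. For noisy labels, their expected bounds have to be read as bounds on $\bar R_T$, because their proof treats the baseline as fixed before $y_t$ is drawn. This reading is necessary. With $\Delta(z,y)=-zy$ on $\{\pm1\}$ and fair coin labels, the target is $g=0$, yet every learner has expected regret $T$ against $\min_z\Delta(z,y_t)$.

**Limitations of previous works.** *SALAMI* restarts a static learner. Its analysis pays for the full norm of the target at each restart, even when the target has barely moved. It also treats all directions of $\mathcal F$ on one time scale. Our algorithm learns increments of the target and gives each strong direction its own time scale.

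## 3 An Optimal Algorithm for Online Structured Prediction

### 3.1 Introducing the Algorithm: *DORADO*

*DORADO (DOubling RAdii on Dyadic clOcks)* mixes several experts. Each expert runs one least-squares recursion on a collection of blocks, and the blocks are generated by channels.

**Blocks.** A block $I$ has a Hilbert space $\mathcal F_I$ and receives a feature $\xi_{t,I}\in\mathcal F_I$ at each round. For each integer $i\ge0$, it has a radius $\rho_{I,i}$, a budget $r_{I,i}$ and a regularisation $\lambda_{I,i}$ such that
$$\rho_{I,i}=2^i\rho_{I,0},\qquad 0<r_{I,i+1}\le2r_{I,i},\qquad\lambda_{I,i}=32\,r_{I,i}/\rho_{I,i}^2.$$
It stores a weight $w_{t,I}\in\mathcal H\otimes\mathcal F_I$ and a counter $i_I$.

We write $\xi_t=(\xi_{t,I})_I$, $W_t=(w_{t,I})_I$ and $W_t\xi_t=\sum_Iw_{t,I}\xi_{t,I}$. Only finitely many features are non-zero in each round.

> **Algorithm 1: least squares with doubling radii**
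>
> Start from $W_1=0$ with all counters at $0$. For $t=1,\dots,T$:
> 1. Receive $\xi_t$ and output the projection $p_t$ of $W_t\xi_t$ on the unit ball of $\mathcal H$.
> 2. Observe $\varphi_t$. Set $\theta_t=\min\{1,2/\|\varphi_t-W_t\xi_t\|\}$, $q_t=\theta_t(\varphi_t-W_t\xi_t)$ and $\tilde\xi_t=\theta_t\xi_t$.
> 3. Let $\Lambda_t$ act on each $\mathcal F_I$ as multiplication by $\lambda_{I,i_I}$. Set
> $$A_t=\Lambda_t+\sum_{s\le t}\tilde\xi_s\otimes\tilde\xi_s,\qquad W_{t+1}=W_t+q_t\otimes A_t^{-1}\tilde\xi_t.$$
> 4. Add one to the counter of every block with $\|w_{t+1,I}\|>\rho_{I,i_I}$.

**Channels.** At each round, a channel produces a feature $\zeta_t$ and a duration $\tau_t>0$. It also has a fixed budget function $r$ with $0<r(2b)\le2r(b)$. Its clock starts at $1$, and round $t$ occupies the slot
$$J_t=\Big[1+\sum_{s<t}\tau_s,\;1+\sum_{s\le t}\tau_s\Big).$$

The blocks of a *long* channel are the dyadic intervals $[l2^j,(l+1)2^j)$, $l,j\in\mathbb Z$, contained in $[1,\infty)$. A *short* channel keeps only those of length at most $1$.

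Round $t$ *activates* $I$ if $I$ contains the midpoint of $J_t$ and $|I|>\tau_t/4$. We set
$$\xi_{t,I}=\zeta_t\,\mathbb 1\{t\text{ activates }I\},\qquad\rho_{I,i}=2^i|I|,\qquad r_{I,i}=r\big(2^i|I|^{3/2}\big).$$

**Experts.** An expert is a triple $(\eta,m,D)$ such that $1/\eta,m,D\in\{1,2,4,\dots\}$, $1/\eta\le D$ and $mD\le T$. Its norm scale $\bar B$ is defined by
$$T\bar B^2\eta^2=mD.$$

Before the first round, the expert builds a design. Starting from $G_0=\mathrm{Id}$, it sets
$$G_l=G_{l-1}+\phi(\tilde x_l)\otimes\phi(\tilde x_l),\qquad l=1,\dots,N:=\eta^{-2}.$$
Here $\tilde x_l$ is any point where $\langle\phi(x),G_{l-1}^{-1/2}\phi(x)\rangle$ reaches at least half of its supremum.

Let $\omega_1^2,\dots,\omega_p^2$ be the eigenvalues of $G_N-\mathrm{Id}$ that exceed $1$, with orthonormal eigenfunctions $e_1,\dots,e_p\in\mathcal F$. Let $\Pi$ be the projection on the orthogonal complement of their span. The expert runs Algorithm 1 jointly on the blocks of $p$ head channels and one tail channel, defined below.

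| Channel | Type | $\zeta_t$ | $\tau_t$ | $r(b)$ |
|---|---|---|---|---|
| Head $j\le p$ | long | $\bar B\,e_j(x_t)/\sqrt{8D\omega_j}\in\mathbb R$ | $\zeta_t^2+1/T$ | $f(b)$ |
| Tail | short | $\bar B\,\Pi\phi(x_t)\in\mathcal F$ | $m/T$ | $2Db$ |
| Plain | short | $\bar B\,\phi(x_t)\in\mathcal F$ | $m/T$ | $D\max\{b,b^{2/3}\}$ |

In the *design-free* version, each expert skips the design and uses the plain channel alone.

> **Algorithm 2: *DORADO***
>
> For $t=1,\dots,T$:
> 1. Receive $x_t$ and collect the output $p_t^\vartheta$ of each expert $\vartheta=(\eta,m,D)$.
> 2. Let $\hat\varphi_t$ be their average with weights proportional to $\frac{\eta}{8mD}\exp\big(-\frac18\sum_{s<t}\|p_s^\vartheta-\varphi_s\|^2\big)$.
> 3. Predict $\hat z_t\in\arg\min_z\langle\psi(z),\hat\varphi_t\rangle$, observe $y_t$ and update the experts.

**Origin of the ingredients.** Several parts of the construction adapt known ideas.

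- Second-order updates and their log-determinant analysis go back to Vovk (2001), Azoury and Warmuth (2001) and Hazan et al. (2007).
- Agarwal et al. (2017) raise a learning rate to create negative regret. Ivgi et al. (2023) tie the step size to the distance travelled.
- Online learning of multiscale increments appears in Gaillard and Gerchinovitz (2015), Zhang et al. (2023) and Liautaud et al. (2024).
- The design is in the spirit of Kiefer and Wolfowitz (1960), with the square-root potential of Duchi et al. (2011).

The main technical step is Lemma 2. It keeps the curvature of the square loss while charging each block almost linearly in the norm of its comparator.

### 3.2 Regret Bound of *DORADO*

We first recall the comparison inequality of Ciliberto et al. (2020) and Boudart et al. (2024).

**Lemma 1** (Comparison Inequality). *We have $\bar R_T\le2c_\Delta\big(T\sum_t\|\hat\varphi_t-\bar\varphi_t\|^2\big)^{1/2}$.*

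*Proof.* For any $z$, the choice of $\hat z_t$ gives
$$\langle\psi(\hat z_t)-\psi(z),\bar\varphi_t\rangle\le\langle\psi(\hat z_t)-\psi(z),\bar\varphi_t-\hat\varphi_t\rangle\le2c_\Delta\|\bar\varphi_t-\hat\varphi_t\|.$$
Sum over $t$ and apply the Cauchy–Schwarz inequality. ∎

**Theorem 1** (Dynamic Regret of *DORADO*). *For every data sequence, all $0<B\le V$ and all $g\in\mathcal G_T(B,V)$,*
$$\sum_{t=1}^T\big(\|\hat\varphi_t-\varphi_t\|^2-\|g_t(x_t)-\varphi_t\|^2\big)\le C\,\mathcal S_T(B,V).$$
*The design-free version satisfies the same bound multiplied by $\log(2T)$. For that version, $d_{\rm tr}(\eta)$ may be replaced in (1) by*
$$\hat d_{\rm tr}(\eta)=\max\Big\{1/\eta,\;\max_\nu\operatorname{Tr}f(\Sigma_\nu/\eta^2)\Big\}\le d_{\rm tr}(\eta),$$
*where $\nu$ ranges over the empirical measures of runs of consecutive observed contexts.*

The proof is in Appendix A.

As an example, the linear kernel on the unit ball of $\mathbb R^d$ has $d_{\rm tr}(\eta)=\min\{\eta^{-2},\sqrt d/\eta\}$. For $B=1\le V\le T$, the bound is then $C\min\{\sqrt{TV},\,d^{1/3}T^{1/3}V^{2/3}\}$. This is the rate of Li et al. (2026) without its logarithmic factors. Their result covers all exp-concave losses with proper predictions, whereas ours is specific to the square loss.

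**Computation time.** There are $O(\log^3 2T)$ experts, each with at most $T^2+1$ channels. A round activates $O(\log 2T)$ blocks per channel.

By (4) below, each weight is a linear combination of the tensors $\varphi_s\otimes\xi_{s',I}$, and an update solves a $t\times t$ linear system. In particular, $\hat\varphi_t=\sum_{s<t}\alpha_{t,s}\varphi_s$ for computable coefficients, and $\hat z_t$ minimises $\sum_{s<t}\alpha_{t,s}\Delta(z,y_s)$. Apart from this decoding step, the rounds take time polynomial in $T$. The embedding enters only through $\langle\varphi(y),\varphi(y')\rangle$, which the weights of *SALAMI* also require.

The design needs at most $T^2$ approximate maximisations over $\mathcal X$, which may be expensive. The design-free version evaluates the kernel on observed contexts only, and it loses at most a factor of order $\sqrt{\log 2T}$ in structured regret. We have optimised neither the constants nor the degree of the polynomial.

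## 4 Stochastic Regret Bounds

We now return to the structured loss. The results of this section are proved in Appendix B.

**Theorem 2** (Regret in a Non-Stationary Environment). *In every $(B,V)$-environment, DORADO satisfies*
$$\mathbb E\bar R_T\le Cc_\Delta\min\Big\{T,\;BT,\;\sqrt{T\,\mathcal S_T(B,V)}\Big\},$$
*and, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\bar R_T\le Cc_\Delta\sqrt{T\big(\mathcal S_T(B,V)+\log(1/\delta)\big)}.$$
*In an arbitrary environment, for every fixed $g\in\mathcal G_T(B,V)$,*
$$\mathbb E\bar R_T\le2c_\Delta\sqrt T\Big(C\,\mathcal S_T(B,V)+\mathbb E\sum_t\|g_t(x_t)-\bar\varphi_t\|^2\Big)^{1/2}.$$

**Refined regret bounds under the capacity condition.** We say that the kernel has capacity $\beta\in(0,1]$ if, for some $Q$,
$$\operatorname{Tr}\big[\Sigma_\nu(\Sigma_\nu+\lambda\,\mathrm{Id})^{-1}\big]\le Q\lambda^{-\beta}\quad\text{for all }\nu\text{ and all }\lambda>0.\tag{3}$$
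For the empirical measure of $n$ contexts, this is the usual condition $d_{\rm eff}(\lambda)\le Q(n/\lambda)^\beta$.

**Corollary 1** (Explicit Rates). *For every kernel and every $(B,V)$-environment,*
$$\mathbb E\bar R_T\le Cc_\Delta(BV)^{1/4}T^{3/4}.$$
*If (3) holds and $B=1\le V\le T$, then*
$$\mathbb E\bar R_T\le C_{Q,\beta}\,c_\Delta\begin{cases}T^{2/3}V^{1/3}&\text{if }\beta<1/2,\\ T^{2/3}V^{1/3}\log^{1/3}(eT/V)&\text{if }\beta=1/2,\\ T(V/T)^{1/(2+2\beta)}&\text{if }\beta>1/2.\end{cases}$$

A target made of $V_0$ constant pieces has variation at most $2BV_0$. The first bound therefore also removes the logarithms from the rates $\tilde O(V_0^{1/4}T^{3/4})$ and $O(T^{3/4}\sqrt{\log T})$ of Boudart et al.

The Gaussian kernel on a bounded subset of $\mathbb R^d$ falls in the case $\beta<1/2$. Indeed, its Taylor expansion at degree $n$ has rank at most $(n+1)^d$ and a remainder that is exponentially small in $n$. Hence (3) holds for every $\beta>0$.

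For the design-free version, the same rates hold with an extra factor $\sqrt{\log 2T}$. Condition (3) is then needed only on runs of observed contexts, which is where Boudart et al. use it.

## 5 A Matching Lower Bound

**Theorem 3** (Lower Bound for Every Kernel). *Fix the kernel, $T\ge1$ and $0<B\le V$. Assume one of the following.*

*(a) The problem is binary classification: $\mathcal Y=\mathcal Z=\{\pm1\}$, $\Delta(z,y)=-zy$ and $\varphi(y)=y$.*

*(b) The set $\mathcal Z$ is finite, no output minimises $\Delta(\cdot,y)$ for all $y$, and the constant function $\mathbf 1$ lies in $\mathcal F$ with norm at most $B/2$.*

*Then for every learner, even a randomised one that knows $B$ and $V$, there is a $(B,V)$-environment with deterministic contexts and independent labels such that*
$$\mathbb E\bar R_T\ge\frac{\varsigma}{300}\min\Big\{T,\;BT,\;\sqrt{T\,\mathcal S_T(B,V)}\Big\}.$$
*Here $\varsigma=1$ in case (a), and $\varsigma>0$ depends only on the loss in case (b).*

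The proof is in Appendix C. Together with Lemma 1, this shows that Theorem 1 is also optimal up to a constant whenever $\mathcal S_T(B,V)\le T\min\{1,B^2\}$.

**Corollary 2** (Sharpness of the Explicit Rates). *For binary classification and $B=1\le V\le T$, the rates of Corollary 1 are minimax up to constants:*

- *for every kernel of capacity $\beta<1/2$;*
- *for the periodic Sobolev kernel $k(x,x')\propto\sum_{j\ge1}j^{-1/\beta}\cos(2\pi j(x-x'))$ on $[0,1]$, when $1/2\le\beta<1$;*
- *for the kernel $\mathbb 1\{x=x'\}$ on an infinite set, when $\beta=1$.*

In particular, the logarithm at $\beta=1/2$ cannot be removed.

# APPENDIX

## A Proof of Theorem 1: Dynamic Regret of *DORADO*

We analyse Algorithm 1, then a single channel, then the design. Blocks that are never activated play no role, so we discard them and work with finitely many blocks. Let $K_I=(\langle\xi_{s,I},\xi_{t,I}\rangle)_{s,t\le T}$ be the Gram matrix of block $I$.

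**Lemma 2** (Least Squares with Doubling Radii). *Assume that*
$$\log\det(\mathrm{Id}+K_I/\lambda_{I,i})\le r_{I,i}\quad\text{for all }I\text{ and all }i\ge0.\tag{A}$$
*Then for every $U=(u_I)_I$,*
$$\sum_t\big(\|p_t-\varphi_t\|^2-\|U\xi_t-\varphi_t\|^2\big)\le\sum_I\operatorname{cost}_I(u_I),$$
*where*
$$\operatorname{cost}_I(u)=4r_{I,0}+192\,\|u\|\sum_{i:\ i=0\text{ or }\rho_{I,i}<8\|u\|}\frac{r_{I,i}}{\rho_{I,i}}.$$

*Proof.* **Step 1: Each weight stays within its radius.** Fix a round $t$, and let $\lambda_I,\rho_I,r_I$ be the current values. Let $X$ have columns $\tilde\xi_1,\dots,\tilde\xi_t$, and let $X_I$ be its component in $\mathcal F_I$. Put $M_I=X_I^*X_I/\lambda_I$ and $M=\sum_IM_I$, and let $\alpha$ be the last column of $(\mathrm{Id}+M)^{-1}$.

The identity $A_t^{-1}X=\Lambda_t^{-1}X(\mathrm{Id}+M)^{-1}$ gives
$$w_{t+1,I}-w_{t,I}=q_t\otimes X_I\alpha/\lambda_I.\tag{4}$$
Let $\mu=\|M_I\|_{\rm op}$, so that $\mu\le\|K_I\|_{\rm op}/\lambda_I$. We have
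$$M_I\preceq\tfrac{\mu}{1+\mu}(\mathrm{Id}+M_I)\preceq\tfrac\mu{1+\mu}(\mathrm{Id}+M),\qquad\alpha^\top(\mathrm{Id}+M)\alpha\le1.$$
Since $\|q_t\|\le2$, condition (A) yields
$$\lambda_I\|w_{t+1,I}-w_{t,I}\|^2=\|q_t\|^2\,\alpha^\top M_I\alpha\le\frac{4\mu}{1+\mu}\le4\log(1+\mu)\le4r_I.$$
The weight thus moves by at most $\rho_I/\sqrt8$. By induction, $\|w_{t,I}\|\le\rho_I$ at the start of each round, and $\|w_{t+1,I}\|\le2\rho_I$.

**Step 2: One round.** Write $\Xi_t=U-W_t$ and $\|\Xi\|_A^2=\operatorname{Tr}(\Xi A\Xi^*)$. Put
$$\Omega_t=\sum_{s\le t}\tilde\xi_s\otimes\tilde\xi_s,\qquad h_t=\langle\tilde\xi_t,A_t^{-1}\tilde\xi_t\rangle.$$
Because $\varphi_t$ lies in the unit ball and $\theta_t\le1$,
$$\|p_t-\varphi_t\|\le\min\{2,\|W_t\xi_t-\varphi_t\|\}=\|q_t\|,\qquad\|U\xi_t-\varphi_t\|\ge\|\Xi_t\tilde\xi_t-q_t\|.$$
Expanding the update gives
$$\|\Xi_{t+1}\|_{A_t}^2=\|\Xi_t\|^2_{A_t}-2\langle q_t,\Xi_t\tilde\xi_t\rangle+\|q_t\|^2h_t.$$
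The regret of round $t$ is therefore at most
$$2\langle q_t,\Xi_t\tilde\xi_t\rangle-\|\Xi_t\tilde\xi_t\|^2\le\|\Xi_t\|^2_{\Lambda_t+\Omega_{t-1}}-\|\Xi_{t+1}\|^2_{\Lambda_t+\Omega_t}+4h_t.$$
The terms in $\Omega$ telescope to a non-positive quantity. Let $\lambda_I(t)$ be the regularisation of block $I$ at round $t$. The total regret is at most
$$\sum_IH_I+4\sum_th_t,\qquad H_I=\sum_t\lambda_I(t)\big(\|u_I-w_{t,I}\|^2-\|u_I-w_{t+1,I}\|^2\big).\tag{5}$$

**Step 3: The log-determinant.** Let $N_I$ be the final counter of block $I$, and let $\Lambda=\Lambda_{T+1}$. Regularisations only decrease, so $\Lambda\preceq\Lambda_t$. With $\pi_t=\det(\mathrm{Id}+\Lambda^{-1/2}\Omega_t\Lambda^{-1/2})$,
$$h_t\le\langle\tilde\xi_t,(\Lambda+\Omega_t)^{-1}\tilde\xi_t\rangle=1-\pi_{t-1}/\pi_t\le\log(\pi_t/\pi_{t-1}).$$
Let $\Theta=\operatorname{diag}(\theta_t)$. The map $K\mapsto\log\det(\mathrm{Id}+K)$ is subadditive on positive semidefinite matrices. It does not increase when $K$ is replaced by $\Theta K\Theta$, since $\Theta^2\preceq\mathrm{Id}$. Hence
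$$\sum_th_t\le\log\det\Big(\mathrm{Id}+\sum_I\Theta K_I\Theta/\lambda_{I,N_I}\Big)\le\sum_Ir_{I,N_I}.\tag{6}$$

**Step 4: The doublings pay for the log-determinant.** Fix a block and drop the index $I$. Let $a_t=2\langle u,w_t\rangle-\|w_t\|^2$, so that $a_1=0$. Summation by parts gives
$$H=\sum_{t=1}^T\big(\lambda(t)-\lambda(t+1)\big)a_{t+1}+\lambda_Na_{T+1}.$$
Only the rounds where the counter moves contribute to the sum. If it moves from $i$ to $i+1$, then $\rho_i<\|w_{t+1}\|\le2\rho_i$ by Step 1. Thus
$$a_{t+1}\le4\|u\|\rho_i-\rho_i^2\le4\|u\|\rho_i\,\mathbb 1\{\rho_i<8\|u\|\}-\rho_i^2/2.$$
Since $\lambda_i/2\le\lambda_i-\lambda_{i+1}\le\lambda_i$, this round contributes at most
$$128\,\|u\|\frac{r_i}{\rho_i}\mathbb 1\{\rho_i<8\|u\|\}-8r_i.$$
The ratio $r_i/\rho_i$ is non-increasing, so
$$\lambda_Na_{T+1}\le2\|u\|\lambda_N\rho_N\le64\|u\|r_0/\rho_0.$$
Finally, $4r_N\le4r_0+8\sum_{i<N}r_i$, because $r_N\le2r_{N-1}$ when $N\ge1$. Adding these bounds gives $H+4r_N\le\operatorname{cost}(u)$. The lemma follows from (5) and (6). ∎

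**Lemma 3** (Cost of a Channel). *Consider a channel with features in a Hilbert space $\mathcal F'$ and durations $\tau_t\le2$.*

*(i) The rounds that activate a given interval $I$ have total duration at most $5|I|$.*

*(ii) Let $v_1,\dots,v_T\in\mathcal H\otimes\mathcal F'$, with $\|v_t\|\le1$ if the channel is short. There are weights $(u_I)$ such that $\sum_Iu_I\xi_{t,I}=v_t\zeta_t$ for all $t$ and $\sum_I\operatorname{cost}_I(u_I)\le196\,L\,\Gamma$, where*
$$L=1+\sum_t\tau_t+2\operatorname{len}(v),\qquad\Gamma=\sum_n\sum_{i\ge0}\frac{r(2^in^{3/2})}{2^in}.$$
*Here $n$ ranges over the distinct lengths of activated intervals. For a short channel, the inner sum is restricted to $2^in\le8$.*

*Proof.* (i) The slots of these rounds are disjoint. Their midpoints lie in $I$ and their half-lengths are below $2|I|$.

(ii) **Step 1: Representation.** Let $E=\sum_t\tau_t$. Extend $v$ to $[1,1+E)$ by setting $v(a)=v_t$ for $a\in J_t$. The left endpoint $a_I$ of an activated interval lies in $[1,1+E)$.

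If the dyadic parent $I^+$ of $I$ is a block of the channel, set $u_I=v(a_I)-v(a_{I^+})$. Otherwise, call $I$ a root and set $u_I=v(a_I)$. The roots of a short channel are the unit intervals. The roots of a long channel are the intervals $[n,2n)$ for $n=1,2,4,\dots$

Since $\tau_t\le2$, round $t$ activates a chain of intervals that descends from a root to an interval of length in $(\tau_t/4,\tau_t/2]$. This last interval contains the midpoint of $J_t$, so it lies inside $J_t$. The weights along the chain therefore sum to $v_t$.

**Step 2: Cost at one length $n$.** At most $(1+E)/n\le L/n$ intervals of length $n$ are activated.

Among those that are not roots, a left child has weight zero. For a right child, $\|u_I\|$ is at most the variation of $v$ inside $I^+$, and these parents are disjoint. The non-roots thus have total norm at most $\operatorname{len}(v)$.

The roots have total norm at most $\operatorname{len}(v)$ in a long channel, and at most $1+E$ in a short one. In both cases, $\sum_{|I|=n}\|u_I\|\le L$.

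In a short channel, $\|u_I\|\le2$, so the indices in $\operatorname{cost}_I(u_I)$ satisfy $2^in<16$, that is, $2^in\le8$. Summing the costs over $I$ and then over $n$ gives the claim. ∎

**Lemma 4** (Design). *The design of an expert satisfies $p\le\sum_j\omega_j\le d_{\rm tr}(\eta)$ and*
$$\sum_{j\le p}\frac{e_j(x)^2}{\omega_j}+\|\Pi\phi(x)\|^2\le8\eta^2d_{\rm tr}(\eta)\qquad\text{for all }x\in\mathcal X.$$

*Proof.* We have $G_N=\mathrm{Id}+\Sigma_\nu/\eta^2$, where $\nu$ is the empirical measure of the design. The first claim follows from $f(\omega_j^2)=\omega_j>1$.

Let $\phi_l=\phi(\tilde x_l)$ and $\gamma=\sup_x\langle\phi(x),G_N^{-1/2}\phi(x)\rangle$. We take traces on the span of the $\phi_l$. The map $G\mapsto\operatorname{Tr}G^{1/2}$ is concave, and $G\mapsto G^{-1/2}$ reverses the operator order. Using $G_l\preceq2G_{l-1}$, then the choice of $\tilde x_l$ and $G_{l-1}\preceq G_N$, we get
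$$\operatorname{Tr}\big(G_l^{1/2}-G_{l-1}^{1/2}\big)\ge\tfrac12\langle\phi_l,G_l^{-1/2}\phi_l\rangle\ge\tfrac1{2\sqrt2}\langle\phi_l,G_{l-1}^{-1/2}\phi_l\rangle\ge\tfrac{\gamma}{4\sqrt2}.$$
Sum over $l\le\eta^{-2}$ and use $\sqrt{1+a}-1\le f(a)$. This gives $\gamma\le4\sqrt2\,\eta^2d_{\rm tr}(\eta)$. The second claim follows from
$$\sum_j\omega_j^{-1}e_j\otimes e_j+\Pi\preceq\sqrt2\,G_N^{-1/2}.\qquad∎$$

**Proof of Theorem 1.**

**Step 1: Choosing an expert.** Fix $\eta_0\in(0,1]$. Take powers of two $\eta\in[\eta_0,2\eta_0)$ and $m\in[V/B,2V/B)$. Let $D$ be the smallest power of two with
$$D\ge\max\{d_{\rm tr}(\eta),\,TB^2\eta^2/m\}.$$
Then $D\ge1/\eta$ by (2), and
$$B\le\bar B,\qquad V\le m\bar B,\qquad mD\le8\Big(TB^2\eta_0^2+\frac VBd_{\rm tr}(\eta_0)\Big).$$
It suffices to bound the regret by $CmD$. If $mD>T$, the trivial bound $4T$ does so. Otherwise, $(\eta,m,D)$ is an expert.

The loss $\|\cdot-\varphi_t\|^2$ is $\frac18$-exp-concave on the unit ball, and the prior weights $\eta/(8mD)$ sum to at most $1$. The standard bound for exponential weights shows that the mixture loses at most $8\log(8mD/\eta)$ against this expert. This is at most $8\log(8mD^2)\le24mD$.

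It remains to bound the regret of the expert. To check (A) for a block of length $n$, put $b=2^in^{3/2}$, so that
$$r_{I,i}=r(b),\qquad\frac1{\lambda_{I,i}}=\frac{b^2}{32\,n\,r(b)}.$$

**Step 2: The head channels.** Let $\zeta_{t,j}$ be the feature of head $j$. By Lemma 4,
$$\sum_j\zeta_{t,j}^2\le\bar B^2\eta^2=mD/T\le1.$$
All durations are therefore at most $2$. By Lemma 3(i), $K_I$ has trace at most $5n$, and its rank is at most one. Condition (A) reduces to
$$\log\Big(1+\frac{5b^2}{32f(b)}\Big)\le f(b).$$
For $b\le1$, this follows from $\log(1+b)\le b$. For $b>1$, it follows from $e^a\ge1+a^3/6$ with $a=\sqrt b$.

To bound $\Gamma$, use $f(b)\le b^{1/2}$ when $n\ge1$ and $f(b)\le b^{5/6}$ when $n<1$. As $n$ ranges over powers of two,
$$\Gamma\le\sum_{n\ge1}n^{-1/4}\sum_i2^{-i/2}+\sum_{n<1}n^{1/4}\sum_i2^{-i/6}\le C.$$

We apply Lemma 3 to head $j$ with $v_{t,j}=\sqrt{8D\omega_j}\,g_te_j/\bar B\in\mathcal H$. For any $g'\in\mathcal G$, the Cauchy–Schwarz inequality and Lemma 4 give
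$$\sum_j\sqrt{\omega_j}\,\|g'e_j\|\le\sqrt D\,\|g'\|.$$
Applying this to $g_1$ and to each increment $g_t-g_{t-1}$ yields
$$\sum_j\operatorname{len}(v_{\cdot,j})\le\sqrt8\,DV/\bar B\le\sqrt8\,mD.$$
The quantities $L$ of the heads thus sum to at most $2p+mD+2\sqrt8\,mD\le9mD$. Their total cost is at most $CmD$.

**Step 3: The tail channel.** Here $\tau_t=m/T\le1$. Lemma 4 gives $\|\zeta_t\|^2\le8\bar B^2\eta^2D=8D^2\tau_t$, so $\operatorname{Tr}K_I\le40D^2n$. Condition (A) holds because
$$\log\det(\mathrm{Id}+K_I/\lambda_{I,i})\le\operatorname{Tr}K_I/\lambda_{I,i}\le\tfrac{40}{64}Db\le r(b).$$
We take $v_t=g_t/\bar B$, which has norm at most $1$. Then $L\le4m$ and
$$\Gamma\le2D\sum_{n\le1}\big(4+\log_2(1/n)\big)\sqrt n\le CD.$$
The tail also costs at most $CmD$.

**Step 4: Combining the channels.** The weights from Steps 2 and 3 form a comparator $U$ with
$$U\xi_t=\sum_je_j(x_t)\,g_te_j+g_t\Pi\phi(x_t)=g_t(x_t).$$
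Lemma 2 bounds the regret of the expert by $CmD$. Taking the infimum over $\eta_0$ proves the first claim.

**Step 5: The design-free version.** Repeat Step 1 with $\hat d_{\rm tr}$ in place of $d_{\rm tr}$. The rounds that activate a block of length $n$ are consecutive, and there are at most $5nT/m$ of them. Let $\nu$ be the empirical measure of their contexts. The eigenvalues of $K_I$ are then at most those of $5nD\,\Sigma_\nu/\eta^2$.

Put $c=b^2D/r(b)=\min\{b,b^{4/3}\}$. We have $\log(1+a)\le f(a)$ and $f(ca)\le\max\{c,\sqrt c\}f(a)$. Therefore
$$\log\det(\mathrm{Id}+K_I/\lambda_{I,i})\le\operatorname{Tr}f(c\,\Sigma_\nu/\eta^2)\le D\max\{c,\sqrt c\}=r(b),$$
which is (A).

Take $v_t=g_t/\bar B$ again, so that $L\le4m$. Every term of $\Gamma$ has $b\le8$, hence $r(b)\le2Db^{2/3}$. Each length contributes at most $2D\sum_i2^{-i/3}$ to $\Gamma$. The activated lengths lie in $(1/(4T),1]$, so $\Gamma\le CD\log(2T)$. Lemmas 2 and 3 conclude the proof. ∎

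## B Proofs of Theorem 2 and Corollary 1: Stochastic Regret Bounds

**Proof of Theorem 2.** Write $\mathcal S=\mathcal S_T(B,V)$ and $\epsilon_t=\|\hat\varphi_t-\bar\varphi_t\|$. For any $v\in\mathcal H$,
$$\|v-\varphi_t\|^2-\|\bar\varphi_t-\varphi_t\|^2=\|v-\bar\varphi_t\|^2-2\langle v-\bar\varphi_t,\varphi_t-\bar\varphi_t\rangle.\tag{7}$$
The last term has conditional mean zero if $v$ is determined before $y_t$ is drawn.

**Step 1: Expectation.** In a $(B,V)$-environment, Theorem 1 and (7) give, almost surely,
$$\sum_t\epsilon_t^2\le C\mathcal S+\sum_tX_t,\qquad X_t=2\langle\hat\varphi_t-\bar\varphi_t,\varphi_t-\bar\varphi_t\rangle.$$
Hence $\mathbb E\sum_t\epsilon_t^2\le C\mathcal S$. Lemma 1 and Jensen's inequality give the bound in $\sqrt{T\mathcal S}$. The other two bounds hold because each round contributes at most $2c_\Delta\|\bar\varphi_t\|\le2c_\Delta\min\{1,B\}$.

**Step 2: High probability.** Conditionally, $X_t$ is centred and lies in an interval of length $4\epsilon_t$. Hoeffding's lemma gives $\mathbb E_t\exp(X_t/4-\epsilon_t^2/8)\le1$. By Markov's inequality, with probability at least $1-\delta$,
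$$\sum_tX_t\le\tfrac12\sum_t\epsilon_t^2+4\log(1/\delta).$$
On this event, $\sum_t\epsilon_t^2\le2C\mathcal S+8\log(1/\delta)$, and Lemma 1 applies.

**Step 3: Arbitrary environments.** Take expectations in Theorem 1, and use (7) with $v=\hat\varphi_t$ and with $v=g_t(x_t)$. This gives
$$\mathbb E\sum_t\epsilon_t^2\le C\mathcal S+\mathbb E\sum_t\|g_t(x_t)-\bar\varphi_t\|^2.$$
We conclude as in Step 1. ∎

**Proof of Corollary 1.** If $V\le TB^3$, use (2) and $\eta^4=V/(TB^3)$ to get $\mathcal S\le2\sqrt{TBV}$. Otherwise, $BT\le(BV)^{1/4}T^{3/4}$. This proves the first claim and the case $\beta=1$.

Now let $\beta<1$, and order the eigenvalues of $\Sigma_\nu$ decreasingly. Condition (3) at $\lambda=\sigma_j$ gives $\sigma_j\le(2Q/j)^{1/\beta}$. Splitting the following sum at $j=\eta^{-2\beta}$ shows that, up to constants depending on $\beta$,
$$\sum_{j\ge1}f\big(j^{-1/\beta}/\eta^2\big)\asymp\begin{cases}\eta^{-1}&\text{if }\beta<1/2,\\ \eta^{-1}\log(e/\eta)&\text{if }\beta=1/2,\\ \eta^{-2\beta}&\text{if }\beta>1/2.\end{cases}\tag{8}$$
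So $d_{\rm tr}(\eta)$ is at most $C_{Q,\beta}$ times the right-hand side.

In the three cases, choose respectively
$$\eta^3=V/T,\qquad\eta^3=(V/T)\log(eT/V),\qquad\eta^{2+2\beta}=V/T.\tag{9}$$
Each choice lies in $(0,1]$, and the second satisfies $\log(e/\eta)\asymp\log(eT/V)$. In each case, $T\eta^2$ has the same order as $V$ times (8). Hence $\sqrt{T\mathcal S}\le C_{Q,\beta}T\eta$. ∎

## C Proofs of Theorem 3 and Corollary 2: Lower Bounds

We first find many contexts at which a path of small variation can take random signs. We view a path as a single vector of a space–time Hilbert space, as Jacobsen et al. (2025) do for upper bounds. The contexts are selected by a penalised form of the classical maximal-volume argument of Auerbach and Fekete.

**Lemma 5** (Interpolation of Random Signs). *Let $\eta\in(0,1]$ and $M=\max\{1,\lfloor d_{\rm tr}(\eta)/5\rfloor\}$. There are contexts $\tilde x_1,\dots,\tilde x_M$ and, for each $s\in\{\pm1\}^M$, a sequence $h^s\in\mathcal F^M$ such that $h_l^s(\tilde x_l)=s_l$ for all $l$. For uniform $s$, these sequences satisfy $\mathbb E[\operatorname{len}(h^s)^2]\le20/\eta^2$.*

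*Proof.* If $M=1$, take $\tilde x_1$ with $k(\tilde x_1,\tilde x_1)\ge1/2$ and $h_1^s=s_1\phi(\tilde x_1)/k(\tilde x_1,\tilde x_1)$. Otherwise $d_{\rm tr}(\eta)\ge5M$, and we fix $\nu$ with $\operatorname{Tr}f(\Sigma_\nu/\eta^2)\ge4M$.

**Step 1: A configuration of maximal volume.** Let $N=4M$ and $\gamma=\eta^2/20$. For $l\le N$, let $\chi_l\in\mathbb R^N$ have its first $l$ entries equal to $N^{-1/2}$ and the others zero. Put
$$\Psi(x,l)=\phi(x)\otimes\chi_l\in\mathcal F^N.$$

A configuration is a set $S\subset\{1,\dots,N\}$ together with a point $x_l\in\operatorname{supp}\nu$ for each $l\in S$. Its score is the Gram determinant of $(\Psi(x_l,l))_{l\in S}$ divided by $(M\gamma)^{|S|}$. The empty configuration has score $1$.

There are finitely many configurations, so we can take one of maximal score. Its vectors are linearly independent. Let $E$ be their span. Adding a vector multiplies a Gram determinant by the squared distance from that vector to the span of the others. Maximality therefore implies two facts.

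(i) Each selected vector is at squared distance at least $M\gamma$ from the span of the other selected vectors.

(ii) For $l\notin S$ and $x\in\operatorname{supp}\nu$, we have $\operatorname{dist}(\Psi(x,l),E)^2\le M\gamma$.

**Step 2: The configuration has at least $M$ points.** Suppose that $|S|<M$. Let $l_1<\dots<l_n$ be the indices outside $S$, so that $n>3M$. The non-zero eigenvalues of
$$R=\frac1n\sum_{a\le n}\chi_{l_a}\otimes\chi_{l_a}$$
are those of the matrix $\big(\min\{l_a,l_b\}/(nN)\big)_{a,b\le n}$.

The sequence $l_a-a$ is non-negative and non-decreasing. The matrix with entries
$$\min\{l_a,l_b\}-\min\{a,b\}=\min\{l_a-a,\,l_b-b\}$$
is thus positive semidefinite. The matrix $(\min\{a,b\})_{a,b\le n}$ has the classical eigenvalues
$$\Big(4\sin^2\frac{(2j-1)\pi}{4n+2}\Big)^{-1}\ge\frac{n^2}{\pi^2j^2},\qquad j=1,\dots,n.$$
Hence the $j$-th eigenvalue of $R$ is at least $n/(N\pi^2j^2)\ge1/(20j^2)$ for $j\le n$.

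Let $A=\Sigma_\nu\otimes R$, and let $A_\gamma\preceq A$ be obtained by capping its eigenvalues at $\gamma$. For every $u\ge0$,
$$\sum_{j\le n}\min\{u/j^2,1\}\ge\min\{f(u)/2,\,n\}.$$
To see this, keep the first term if $u\le1$, and the terms with $j\le\sqrt u$ otherwise. Applying it to each $u=\sigma_i(\nu)/\eta^2$ gives
$$\operatorname{Tr}A_\gamma\ge\gamma\min\{2M,n\}=2M\gamma.$$

Let $P_E$ be the projection on $E$. Averaging (ii) over $x\sim\nu$ and $l\notin S$ gives
$$M\gamma\ge\operatorname{Tr}[A(\mathrm{Id}-P_E)]\ge\operatorname{Tr}[A_\gamma(\mathrm{Id}-P_E)]\ge2M\gamma-|S|\gamma>M\gamma.$$
This is a contradiction.

**Step 3: Interpolation.** Now let $l_1<\dots<l_M$ denote elements of $S$, and put $\tilde x_a=x_{l_a}$. By (i), there are vectors $w^{(a)}\in\mathcal F^N$ with
$$\langle w^{(a)},\Psi(\tilde x_b,l_b)\rangle=\mathbb 1\{a=b\},\qquad\|w^{(a)}\|^2\le1/(M\gamma).$$
Set $w=\sum_as_aw^{(a)}=(w_1,\dots,w_N)$ and $h_a^s=N^{-1/2}\sum_{j\le l_a}w_j$. Then $h_a^s(\tilde x_a)=s_a$, and
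$$\operatorname{len}(h^s)\le N^{-1/2}\sum_j\|w_j\|\le\|w\|.$$
Finally, $\mathbb E\|w\|^2=\sum_a\|w^{(a)}\|^2\le1/\gamma$. ∎

**Proof of Theorem 3.** We use a two-point test for each sign, as in Assouad's method.

**Step 1: Two laws that require different outputs.** Given laws $P_+,P_-$ on $\mathcal Y$ and $u\in[-1,1]$, put
$$P_u=\tfrac{1+u}2P_++\tfrac{1-u}2P_-.$$
Let $\mathcal L(P)=\min_z\mathbb E_P\Delta(z,y)$ and $\operatorname{ex}_u(z)=\mathbb E_{P_u}\Delta(z,y)-\mathcal L(P_u)$. We choose $P_\pm$ so that
$$\operatorname{ex}_a(z)+\operatorname{ex}_{-a}(z)\ge2\varsigma a\qquad\text{for all }z\in\mathcal Z\text{ and }a\in[0,1].\tag{10}$$

In case (a), the Dirac masses at $\pm1$ satisfy (10) with $\varsigma=1$.

In case (b), choose for each $z$ a label for which $z$ is not optimal. On the simplex of laws over these labels, $\mathcal L$ is concave and piecewise affine. It is not affine, since otherwise an output that is optimal at the barycentre would be optimal at every vertex. So $\mathcal L$ has a kink in the interior of some segment.

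Take $P_\pm$ on this segment, symmetric about the kink and close enough that $\mathcal L$ is affine on each side. Then
$$\operatorname{ex}_a(z)+\operatorname{ex}_{-a}(z)\ge2\mathcal L(P_0)-\mathcal L(P_a)-\mathcal L(P_{-a})=2\varsigma a,$$
where $2\varsigma=2\mathcal L(P_0)-\mathcal L(P_+)-\mathcal L(P_-)>0$.

**Step 2: The environment.** Let $\mathcal S=\mathcal S_T(B,V)$ and set
$$\varepsilon=\min\big\{1,B,\sqrt{\mathcal S/(2T)}\big\},\quad\eta=\varepsilon/B,\quad a=\varepsilon/80,\quad m=\lfloor V/B\rfloor,\quad\ell=\lceil20/\varepsilon^2\rceil.$$
By (1),
$$2T\varepsilon^2\le\mathcal S\le T\varepsilon^2+(V/B)\,d_{\rm tr}(\eta).$$
Take $M$ from Lemma 5. Since $m\ge V/(2B)$ and $M\ge d_{\rm tr}(\eta)/10$, we get $mM\ge T\varepsilon^2/20$. Hence $mM\ell\ge T$.

Divide time into $m$ epochs, each made of $M$ cells of $\ell$ rounds, and stop after round $T$. In the $l$-th cell of every epoch, the context is $\tilde x_l$.

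Each epoch draws an independent uniform $s\in\{\pm1\}^M$. Call the epoch *good* if $a\operatorname{len}(h^s)\le B/4$. By Lemma 5 and Markov's inequality, it fails to be good with probability at most $320a^2/\varepsilon^2=1/20$.

In the $l$-th cell, set $h_t=a\,h_l^s$ if the epoch is good, and $h_t=0$ otherwise. Given the signs, draw the labels independently with $y_t\sim P_{h_t(x_t)}$.

**Step 3: Checking the constraints.** We have $\|h_t\|\le B/4$. Passing through $0$ between epochs shows that $\operatorname{len}(h)\le mB/2\le V/2$.

Let $b_0=\mathbb E_{P_0}\varphi$ and $b_1=(\mathbb E_{P_+}\varphi-\mathbb E_{P_-}\varphi)/2$. Both have norm at most $1$. Then $\bar\varphi_t=g_t(x_t)$ for
$$g_t=b_0\otimes\mathbf 1+b_1\otimes h_t.$$
The first term is absent in case (a) and has norm at most $B/2$ in case (b). So $g\in\mathcal G_T(B,V)$ for every value of the signs.

**Step 4: Regret of one round.** Fix a round $t$ in the $l$-th cell of an epoch with signs $s$. Let $\hat s\in\{\pm1\}$ minimise $\operatorname{ex}_{\hat sa}(\hat z_t)$. By (10), the round contributes at least $\varsigma a$ to $\bar R_T$ whenever the epoch is good and $\hat s\ne s_l$. Otherwise, its contribution is non-negative.

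Let $\mathbb P'$ be the law of the experiment in which this epoch is played as if it were good, whatever its signs. It agrees with the true law $\mathbb P$ on the event that the epoch is good.

Under $\mathbb P'$, condition on all the other signs. The two values of $s_l$ are equally likely, and they change the law of at most $\ell$ labels seen before round $t$. By data processing, each such label contributes a Kullback–Leibler divergence of at most
$$a\log\frac{1+a}{1-a}\le3a^2.$$
Since $\ell\le21/\varepsilon^2$, Pinsker's inequality bounds the total variation distance between the two laws of the observations by $\sqrt{3\ell a^2/2}<1/10$. Thus $\mathbb P'(\hat s\ne s_l)\ge9/20$, and
$$\mathbb P(\text{the epoch is good and }\hat s\ne s_l)\ge9/20-1/20=2/5.$$

**Step 5: Summing over the rounds.** Averaged over the signs, the expected regret is at least
$$\frac25\,\varsigma aT=\frac{\varsigma T\varepsilon}{200}\ge\frac\varsigma{300}\min\big\{T,\,BT,\,\sqrt{T\mathcal S}\big\}.$$
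Some fixed value of the signs attains this average. ∎

**Proof of Corollary 2.** It suffices to bound $d_{\rm tr}(\eta)$ from below by a constant times the right-hand side of (8), read as $\eta^{-2}$ when $\beta=1$. Indeed, the choice (9) then balances an increasing term of (1) against a non-increasing one, so it is optimal up to a constant. Theorem 3 gives the result.

For $\beta<1/2$, the required bound is (2).

For the kernel $\mathbb 1\{x=x'\}$, the uniform law on at least $\eta^{-2}$ points gives $d_{\rm tr}(\eta)=\eta^{-2}$.

For the Sobolev kernel, let $c$ be the normalising constant. In the sine and cosine basis of $\mathcal F$, the two diagonal entries of $\Sigma_\nu$ at frequency $j$ are at most $cj^{-1/\beta}$. The trace of a concave function of an operator is at most the sum of that function over the diagonal entries, so (3) holds.

Conversely, take $\nu$ uniform on finer and finer regular grids. Then $\Sigma_\nu$ converges in operator norm to the diagonal operator with entries $cj^{-1/\beta}/2$. Each eigenvalue converges, and Fatou's lemma together with (8) gives the lower bound on $d_{\rm tr}(\eta)$. ∎
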